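\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{A Method of Steps for Mean-Field Games with Delay: Smooth Equilibria on the Torus for Every Horizon and Interactions of Arbitrary Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-field games in which agents feel the population after a delay $\theta$. On the flat torus, with nondegenerate individual noise, additive common noise, an additive control and a smooth strictly convex control cost of power growth, we prove that a spatially smooth equilibrium exists for every $\theta>0$ and every horizon. The drift, the individual volatility and the running cost may depend on the delayed density and the delayed feedback control in any way that is continuous in the $C^\infty$ topology. No monotonicity, smallness, growth or smoothing condition is put on this dependence. With common noise the equilibrium is weak, and uniqueness is not claimed. For Lipschitz drift coupling and polynomially growing cost coupling we derive $\epsilon$-Nash strategies. In Euclidean space without common noise, for a class of convex state costs $\Phi(|x|)$ and coupling through the delayed control average, equilibria exist for all data if and only if $\int^\infty\Phi^{-1/2}<\infty$. The linear-quadratic-Gaussian model violates this condition and can have no equilibrium.
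\end{abstract}

\section{Introduction}

Mean-field game (MFG) theory \cite{HMC,LL} replaces a game among many similar agents by the control problem of one agent and a consistency condition, also called the Nash certainty equivalence (NCE) system. This system runs both forward and backward in time, and solving it on a long horizon is a basic difficulty of the subject. Bounded smoothing interactions can be handled by compactness. Other interactions need structure. For general local couplings, regular solutions are known for short times \cite{CGM}. For congestion, \cite{AP} gives global weak solutions in a restricted range of exponents. Strong aggregation can destroy existence in Euclidean space \cite{CG}. Interaction through controls is treated in \cite{Ko} under structural or size conditions. Even for the coupling $m^\gamma$, smoothness for all $\gamma>0$ in dimension at least three is listed as open in \cite{Go}.

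In many applications agents affect one another only after some time. Li and Wang \cite{LW} introduced a linear-quadratic-Gaussian (LQG) game with common noise in which the delayed average of the controls enters every drift. They assert that its NCE system is solvable on any horizon, with no condition on the coupling coefficient. As stated, this is false (Remark \ref{r:lq}); for the analogous obstruction without delay see \cite{HZ}. The closest later results on games with delay or memory are linear-quadratic and use special structure, sign conditions or smallness \cite{CFMS,FZ,ANV,FMP}.

We show that the existence Li and Wang were looking for does hold in a very large class of nonlinear games, and we explain why the LQG model lies outside it.
\begin{enumerate}
\item On the torus, under assumptions (H1)--(H2) of Section 2, \emph{every positive delay yields a smooth equilibrium on every horizon} (Theorem \ref{t:main}). These assumptions require nondegenerate individual noise and restrict the growth of the cost in the agent's own control. The dependence on the population need only be continuous in $C^\infty$. This covers local couplings of any sign and growth, congestion of any exponent, dependence on derivatives of the density, density-dependent volatility and interaction through controls, in every dimension.
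\item For a subclass with Lipschitz drift coupling and polynomial cost coupling, the equilibrium gives $\epsilon$-Nash strategies for $N$ agents (Theorem \ref{t:nash}).
\item In $\R^d$, without common noise and for convex radial state costs $\Phi(|x|)$ satisfying (H4), the game coupled through the delayed control average is solvable for all data exactly when $\int^\infty\Phi^{-1/2}<\infty$ (Theorem \ref{t:ko}). Thus $|x|^p$ works for every $p>2$, and $|x|^2$ does not.
\end{enumerate}

A forward delay equation can be solved interval by interval. This is the method of steps \cite{BC}, and it is why a delay regularizes, for example, the Navier--Stokes equations \cite{BGS}. It does not apply directly to a game: today's control depends on the whole future, and the future depends on today's control. Our observation is that the \emph{estimates} can still be obtained by steps. The optimal control at time $t$ is bounded in terms of the coefficients on $[t,t+\delta]$ alone, however large the later incentives are. If $\delta<\theta$, those coefficients are determined by the past. A single fixed-point argument on the whole horizon then gives the equilibrium.

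Without common noise, gradient bounds independent of the terminal data are a known regularizing effect of Hamilton--Jacobi equations \cite{Li,AT}. We give a proof that is uniform in the common noise. It combines the hole-filling device of \cite{Wi,GG} with a coupling by change of drift, similar to that of \cite{Wa}. The discretization of the common noise and the notion of weak equilibrium follow \cite{CDL}. The integral condition is that of Keller and Osserman \cite{Ke,Os}. The borderline role of the quadratic cost parallels that of the harmonic oscillator in \cite{DS}.

We do not prove uniqueness or bounds uniform as $\theta\to0$, so the undelayed problems above are not settled here. With common noise, the public information may be larger than the filtration of that noise. Delays in an agent's own state or control, which \cite{LW} also allows, are not treated.

Section 2 sets up the finite and limiting games. Section 3 solves the NCE system. Section 4 proves the $\epsilon$-Nash property. Section 5 treats local couplings and the Euclidean model.

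\section{Problem formulation}

Let $\Td=\R^d/\mathbb Z^d$. Functions on $\Td$ are identified with periodic functions. We use the following notation.
\begin{itemize}
\item $\|\cdot\|_k$ is the $C^k(\Td)$ norm and $|\cdot|_k$ is the $H^k(\Td)$ norm.
\item Spaces of smooth functions carry the topology of locally uniform convergence of all derivatives.
\item $\mathcal E=C^\infty(\Td;\R\times\R^d)$.
\end{itemize}
A subset of $C^\infty(\Td)$ that is bounded in every $\|\cdot\|_k$ has compact closure. On such a set, convergence in $L^2$ implies convergence in $C^\infty$.

Fix a horizon $T>0$, a delay $\theta>0$ and a constant $d\times d$ matrix $\sigma^0$. The common noise $W^0$ is a Brownian motion for a filtration $\mathbb G=(\mathcal G_t)$ of public information. The initial states $x_0^i$, with density $m_0$, and the Brownian motions $W^i$ are independent of each other and of $\mathcal G_T$. Agent $\mathcal A_i$, $1\le i\le N$, has state and cost
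\begin{align}
dx^i_t&=\big[u^i_t+\beta(t,\mu^i_{t-\theta})\big]dt+\sigma\,dW^i_t+\sigma^0dW^0_t,\label{e:xi}\\
\mathcal J^i(u^i,u^{-i})&=\E\Big[\int_0^T\Big(L_0(u^i_t)+f\big(t,x^i_t,\mu^i_{t-\theta},m^i_{t-\theta}(x^i_t)\big)\Big)dt+g(x^i_T)\Big],\label{e:Ji}
\end{align}
where, for $t\ge0$,
\[
\mu^i_t=\frac1{N-1}\sum_{j\ne i}u^j_t,\qquad m^i_t=\frac1{N-1}\sum_{j\ne i}\varphi_h(\cdot-x^j_t).
\]
Here $0<h\le1$, and $\varphi_h$ is the periodization of $h^{-d}\varphi(\cdot/h)$ for a smooth compactly supported probability density $\varphi$. For $t<0$ both quantities are given by a prescribed history. Linear $\beta$ is the coupling of \cite{LW}. With $q>1$ as in (H2) below, the admissible set $\mathcal U_i$ consists of the controls that are progressive for $\mathcal G_t\vee\sigma(x^i_0,W^i_s:s\le t)$ and satisfy $\E\int_0^T|u_t|^qdt<\infty$.

\medskip
\noindent\textbf{Problem (LD).} Find controls in $\mathcal U_1\times\dots\times\mathcal U_N$ from which no agent gains more than a small amount by deviating.
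\medskip

An infinite population is described by its density $m$ and its feedback control $\alpha$. We call $z=(\log m,\alpha)\in\mathcal E$ its \emph{profile}. In the limiting game we allow a much more general dependence on the profile than in \eqref{e:xi}--\eqref{e:Ji}. Given a process $(z_t)$, with $z_t=\eta_t$ for $t<0$, a representative agent has state and cost
\begin{align}
dx_t&=\big[u_t+b(t,x_t;z_{t-\theta})\big]dt+\sigma(t,x_t;z_{t-\theta})dW_t+\sigma^0dW^0_t,\label{e:x}\\
J(u)&=\E\Big[\int_0^TL(t,x_t,u_t;z_{t-\theta})dt+g(x_T)\Big].\label{e:J}
\end{align}
The pair $(x_0,W)$ and the admissible set $\mathcal U$ are as above, and $\mathbb F=(\mathcal F_t)$ is the agent's filtration. We assume the following.
\begin{description}
\item[(H1)] $g$ and $\log m_0$ are smooth, and $\eta\in C([-\theta,0];\mathcal E)$. The maps sending $(t,z)\in[0,\infty)\times\mathcal E$ to $b(t,\cdot\,;z)$, $\sigma(t,\cdot\,;z)$ and $L(t,\cdot,\cdot\,;z)$ are continuous into the smooth functions on $\Td$, $\Td$ and $\Td\times\R^d$. The $d\times d$ matrix $\sigma(t,x;z)$ is invertible.
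\item[(H2)] $D_u^2L$ is positive definite. There is $q>1$ such that, for each compact $K\subset[0,\infty)\times\mathcal E$, some $\kappa\ge1$ satisfies
\[
\kappa^{-1}|u|^q-\kappa\le L\le\kappa(1+|u|^q),\qquad |D_xL|\le\kappa(1+|u|^q)\qquad\text{for }(t,z)\in K.
\]
\end{description}
Nothing is assumed about how $\kappa$ grows with $K$.

\medskip
\noindent\textbf{Problem (LLD).} Find a probability space with $\mathbb G$ and $W^0$ as above, and a $\mathbb G$-progressive process $z_t=(\log m_t,\alpha_t)$, such that the feedback $u_t=\alpha_t(x_t)$ minimizes $J$ over $\mathcal U$ and $m_t$ is the conditional density of the resulting state $x_t$ given $\mathcal G_T$.
\medskip

Such a process $z$ is an \emph{equilibrium}. It is \emph{smooth} if it takes its values in a deterministic compact subset of $\mathcal E$. Then the density and the control have deterministic bounds in every $C^k$, and the density is bounded away from zero. Since $\mathbb G$ is part of the solution, this is a weak equilibrium in the spirit of \cite{CDL}.

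\section{The limiting optimal control and the NCE system}

\begin{theorem}\label{t:main}
Let \textbf{(H1)}--\textbf{(H2)} hold. For every $\theta>0$ and $T>0$, Problem \textbf{(LLD)} has a smooth equilibrium, which can be taken deterministic if $\sigma^0=0$. Moreover, for each $s>0$ the profiles $z_t$, $t\le s$, can be taken in a compact set that does not depend on $g$ or on $T\ge s+\theta$.
\end{theorem}

\begin{remark}
The theorem is false for $\theta=0$. Take $\sigma=\sqrt2\,I$, $\sigma^0=0$, $L=|u|^2/2$, $g=0$ and $b=2D\log m$. The optimal control is zero, so $\partial_tm=-\Delta m$. This has no smooth solution unless $m_0$ is analytic.
\end{remark}

We first write the NCE system in a frame that moves with the common noise. Put $Z=\sigma^0W^0$ and $X=x-Z$, and use the total drift $a=u+b$ as the control. Then
\begin{equation}\label{e:X}
dX_t=a_t\,dt+\Sigma_t(X_t)dW_t,\qquad \Sigma_t(x)=\sigma(t,x+Z_t;z_{t-\theta}).
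\end{equation}
Set $Q_t=\frac12\Sigma_t\Sigma_t^\top$ and
\begin{align*}
\ell_t(x,a)&=L\big(t,x+Z_t,a-b(t,x+Z_t;z_{t-\theta});z_{t-\theta}\big),\\
H_t(x,p)&=\max_a\{-p\cdot a-\ell_t(x,a)\}.
\end{align*}
The maximizer is $-D_pH_t(x,p)$. Let $\hat u(t,x,p;z)$ be the unique solution $u$ of $D_uL=-p$. By the implicit function theorem, $\hat u$ is smooth in $(x,p)$ and depends continuously on $(t,z)$ in the $C^\infty$ topology.

Suppose $(t,z_{t-\theta})$ lies in a compact set $K$. Then $Q_t$ is uniformly elliptic. All $x$-derivatives of $\Sigma_t$, and all $(x,p)$-derivatives of $H_t$ for bounded $p$, are bounded in terms of $K$. Convexity bounds $|D_uL(u)|$ by the oscillation of $L$ on the unit ball around $u$. Hence, after increasing $\kappa=\kappa(K)$,
\begin{equation}\label{e:growth}
\kappa^{-1}|a|^q-\kappa\le\ell_t\le\kappa(1+|a|^q),\qquad |D_x\ell_t|+|D_a\ell_t|\le\kappa(1+|a|^q).
\end{equation}

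The NCE system for the value function $v$, the translated density $\rho$ and the profile $z$ is
\begin{align}
v_t&=\E\Big[g(\cdot+Z_T)+\int_t^T\big(Q_s:D^2v_s-H_s(\cdot,Dv_s)\big)ds\,\Big|\,\mathcal G_t\Big],\label{e:hjb}\\
\partial_t\rho_t&=D^2:(Q_t\rho_t)+\dv\big(\rho_tD_pH_t(\cdot,Dv_t)\big),\qquad\rho_0=m_0,\label{e:fp}\\
z_t&=\Gamma(t,Z_t,w_t,z_{t-\theta}),\qquad w_t=(\log\rho_t,Dv_t).\label{e:cons}
\end{align}
Here $\Gamma:[0,\infty)\times\Td\times\mathcal E\times\mathcal E\to\mathcal E$ is the continuous map
\[
\Gamma\big(t,y,(\psi,p),z\big)(x)=\big(\psi(x-y),\ \hat u(t,x,p(x-y);z)\big).
\]
A solution is \emph{smooth} if it is adapted and c\`adl\`ag, and $v$ and $\log\rho$ take values in a deterministic compact subset of $C^\infty$.

We also use this system with a \emph{simple noise}. This means $Z=\sigma^0B$, where $B$ starts at $0$, has finitely many paths, and is constant on each interval $[t_j,t_{j+1})$ of a deterministic grid, the last interval being closed. The filtration $\mathbb G$ is then that of $B$. In this case \eqref{e:hjb} says that $v_T=g(\cdot+Z_T)$ and
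\begin{equation}\label{e:tree}
-\partial_tv=Q:D^2v-H(\cdot,Dv)\ \text{ on each grid interval},\qquad v_{t_j-}=\E[v_{t_j}\,|\,\mathcal G_{t_{j-1}}].
\end{equation}

The proof of Theorem \ref{t:main} rests on three lemmas.

\begin{lemma}\label{l:ver}
For either kind of noise, let $z$ be progressive with values in a compact set, and let $v$ be a smooth solution of \eqref{e:hjb}. If $X$ solves \eqref{e:X} from time $t$ and $\E\int_t^T|a_r|^qdr<\infty$, then
\[
v_s(X_s)+\int_t^s\ell_r(X_r,a_r)dr,\qquad s\in[t,T],
\]
is an $\mathbb F$-submartingale. It is a martingale if $a_r=-D_pH_r(X_r,Dv_r(X_r))$.
\end{lemma}

\begin{proof}
Expand $v_s$ in a Fourier series. By \eqref{e:hjb}, each coefficient is an absolutely continuous process plus a bounded $\mathbb G$-martingale. Since $W$ is independent of $\mathcal G_T$, this martingale is also an $\mathbb F$-martingale and has zero bracket with $W$. Apply the product rule to each term and sum, using the uniform rapid decay of the coefficients. The process in the statement is then a martingale plus
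\[
\int_t^s\big[\ell_r(X_r,a_r)+a_r\cdot Dv_r(X_r)+H_r(X_r,Dv_r(X_r))\big]dr.
\]
The integrand is nonnegative, and it vanishes for the stated feedback.
\end{proof}

In the next two lemmas the noise is simple, and $z$ is a given adapted process whose paths are c\`adl\`ag with finitely many jumps. We fix $S\le T$ and a compact set $K$ with
\begin{equation}\label{e:K}
(t,z_{t-\theta})\in K\qquad\text{for }0\le t\le S.
\end{equation}
Constants may depend on $K$ and on the fixed data $b,\sigma,L,m_0$. They do not depend on the noise, on $T$, or on the coefficients after time $S$. They depend on $g$ only where stated.

\begin{lemma}\label{l:grad}
Let $v$ be a smooth solution of \eqref{e:hjb}.
\begin{enumerate}
\item[(i)] If $0<\delta\le1$ and $t+\delta\le S$, then $\|Dv_t\|_0\le C\delta^{-q}$.
\item[(ii)] If $S=T$, then $\|Dv_t\|_0\le C(1+\|Dg\|_0)$ for all $t\le T$.
\end{enumerate}
\end{lemma}

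\begin{proof}
Fix $t$ and $y\in\R^d$, and condition on an atom of $\mathcal G_t$. Let $Y$ start at $y$ at time $t$ and follow the optimal drift $a_r=-D_pH_r(Y_r,Dv_r(Y_r))$. Put
\[
I(s)=\E\int_t^s|a_r|^qdr.
\]
This is finite because $v$ is smooth. We bound it by comparing $Y$ with paths that join it.

\emph{Step 1: joining $Y$.} Let $t\le s<s+\tau\le t+\delta$, and let $\Delta$ be a bounded $\mathcal F_s$-measurable vector. On $[s,s+\tau]$ solve
\[
d\Xi_r=\frac{\Sigma_r\big(Y_r+(s+\tau-r)\Xi_r\big)-\Sigma_r(Y_r)}{s+\tau-r}\,dW_r,\qquad\Xi_s=\frac\Delta\tau.
\]
The coefficient vanishes at $\Xi=0$ and is Lipschitz in $\Xi$, with a constant depending only on $K$. So $\Xi^*=\sup_r|\Xi_r|$ satisfies
\begin{equation}\label{e:Xi}
\E(\Xi^*)^n\le C_n\tau^{-n}\|\Delta\|_\infty^n,\qquad n\ge1.
\end{equation}
The process $X_r=Y_r+(s+\tau-r)\Xi_r$ solves \eqref{e:X} with drift $a-\Xi$. It starts at $Y_s+\Delta$ and ends at $Y_{s+\tau}$.

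\emph{Step 2: hole filling.} Let a competitor $X$ start at $y$ at time $t$ and use zero drift until $s$. Choose $\Delta\in[0,1)^d$ congruent to $X_s-Y_s$ modulo $\mathbb Z^d$, and continue as in Step 1. On the torus, $X$ and $Y$ agree at times $t$ and $s+\tau$. By Lemma \ref{l:ver}, the expected running cost of $Y$ on $[t,s+\tau]$ is at most that of $X$. By \eqref{e:growth} and \eqref{e:Xi},
\[
I(s+\tau)\le2^{q-1}\kappa^2\big(I(s+\tau)-I(s)\big)+C\tau^{1-q}.
\]
With $\lambda=1-2^{1-q}\kappa^{-2}\in(0,1)$, this gives
\[
I(s)\le\lambda I(s+\tau)+C\tau^{1-q}.
\]
Choose $\zeta\in(0,1)$ with $\lambda\zeta^{1-q}<1$, and set $\tau_k=\frac\delta2(1-\zeta)\zeta^k$. These steps sum to $\delta/2$. Iterate from $s=t+\delta/2$. The remainder $\lambda^nI(t+\delta)$ tends to zero, so
\begin{equation}\label{e:I}
I(t+\delta/2)\le C\sum_{k\ge0}\lambda^k\tau_k^{1-q}\le C\delta^{1-q}.
\end{equation}

\emph{Step 3: a second moment.} Let $t'=t+\delta/4$ and $U=\int_t^{t'}|a_r|^qdr$. Given $\mathcal F_r$, the process $Y$ after time $r$ is the optimal process started at $(r,Y_r)$. For $r\in[t,t']$, apply \eqref{e:I} with $(r,\delta/2)$ in place of $(t,\delta)$. It gives $\E[\int_r^{t'}|a_s|^qds\,|\,\mathcal F_r]\le C\delta^{1-q}$. Therefore
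\begin{equation}\label{e:U}
\E U^2=2\,\E\int_t^{t'}|a_r|^q\,\E\Big[\int_r^{t'}|a_s|^qds\,\Big|\,\mathcal F_r\Big]dr\le C\delta^{2(1-q)}.
\end{equation}

\emph{Step 4: the gradient.} Use Step 1 with $s=t$, $\tau=\delta/4$ and $\Delta=e\in\R^d$. Note that $|X-Y|\le\Xi^*$. By Lemma \ref{l:ver}, \eqref{e:growth}, \eqref{e:Xi}, \eqref{e:U} and the Cauchy--Schwarz inequality,
\begin{align*}
v_t(y+e)-v_t(y)&\le\E\int_t^{t'}\big[\ell_r(X_r,a_r-\Xi_r)-\ell_r(Y_r,a_r)\big]dr\\
&\le C\,\E\big[\Xi^*\big(1+U+(\Xi^*)^q\big)\big]
\le C\frac{|e|}\delta\Big(\delta^{1-q}+\frac{|e|^q}{\delta^q}\Big).
\end{align*}
Letting $e\to0$ along every direction proves (i).

For (ii), part (i) leaves only the times $t>T-1$. Comparison with zero drift gives $\E[\int_r^T|a_s|^qds\,|\,\mathcal F_r]\le C(1+\|Dg\|_0)$ for $r\ge t$. As in \eqref{e:U}, the variable $U=\int_t^T|a_r|^qdr$ has $L^2$ norm at most $C(1+\|Dg\|_0)$. Now start $X$ at $y+e$ and give it the same drift $a$. Since $\Sigma$ is Lipschitz, $\E\sup_r|X_r-Y_r|^2\le C|e|^2$. Hence
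\[
v_t(y+e)-v_t(y)\le C\,\E\Big[\sup_r|X_r-Y_r|\,\big(1+U+\|Dg\|_0\big)\Big]\le C|e|(1+\|Dg\|_0).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:smooth}
For the given $z$, equations \eqref{e:hjb}--\eqref{e:fp} have a unique smooth solution. Let $w=(\log\rho,Dv)$ and $0<\delta\le1$. For every $k$ there is $C_k=C_k(K,\delta)$ such that, on $[0,S-\delta]$,
\begin{equation}\label{e:w}
\|w_t\|_k\le C_k,\quad\text{and $w$ is $C_k$-Lipschitz in $\|\cdot\|_k$ on each grid interval.}
\end{equation}
If $S=T$, then \eqref{e:w} holds on $[0,T]$, with constants that also depend on $g$.
\end{lemma}

\begin{proof}
Suppose first that $v$ is a smooth solution and $\|Dv\|_0\le R$ on a time interval contained in $[0,S]$. On each grid interval, $p=Dv$ satisfies
\[
-\partial_tp=Q:D^2p+DQ:Dp-D[H(\cdot,p)].
\]
For $k\ge1$, differentiation, integration by parts and ellipticity give
\[
-\frac d{dt}|p|_k^2\le-c|p|_{k+1}^2+C|p|_{k+1}\big(|p|_k+|H(\cdot,p)|_k\big).
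\]
Moser's composition estimate \cite[Chapter 13]{Ta} gives $|H(\cdot,p)|_k\le C(1+|p|_k)$, where $C$ depends on $K$, $k$ and $R$. Interpolation between $L^2$ and $H^{k+1}$ gives $|p|_k\le C|p|_{k+1}^{k/(k+1)}$. By Young's inequality, $y=|p|_k^2$ satisfies
\begin{equation}\label{e:ode}
-y'\le-c\,y^{1+1/k}+C.
\end{equation}
By \eqref{e:tree} and Jensen's inequality, the maximum of $y$ over $\Omega$ does not increase when a grid time is crossed backward.

We can now construct $v$ backward, one grid interval at a time. On each atom, \eqref{e:tree} is a semilinear uniformly parabolic equation with smooth terminal data, so it has a local smooth solution (see \cite[Chapter 15]{Ta}). Apply Lemma \ref{l:grad}(ii), with a compact set containing all the values of $(t,z_{t-\theta})$. Its proof uses only the solution at later times on that atom, so it bounds $\|Dv\|_0$ as long as the solution exists. By \eqref{e:ode} all Sobolev norms stay bounded, and the solution extends to the whole interval. Lemma \ref{l:ver} identifies $v$ as the value function, which gives uniqueness.

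Next let $s=S-\delta/2$. Lemma \ref{l:grad}(i) bounds $\|Dv\|_0$ on $[0,s]$ in terms of $K$ and $\delta$. For large $A$, the function $A(1+(s-t)^{-k})$ is a supersolution of \eqref{e:ode} that is infinite at $t=s$. Comparison gives
\[
|Dv_t|_k^2\le A\big(1+(s-t)^{-k}\big),\qquad t<s.
\]
Thus $Dv$ is bounded in every $C^k$ on $[0,S-\delta]$. If $S=T$, use Lemma \ref{l:grad}(ii) and a constant supersolution instead.

On the same interval, \eqref{e:fp} is a linear uniformly parabolic equation whose coefficients are bounded in every $C^k$. Energy estimates bound all Sobolev norms of $\rho$. The maximum principle gives $\rho_t\ge e^{-Ct}\min m_0$. So $\log\rho$ is bounded in every $C^k$. Finally, the two equations bound $\partial_tw$.
\end{proof}

We now carry out the method of steps.

\begin{proposition}\label{p:steps}
For every simple noise, \eqref{e:hjb}--\eqref{e:cons} has a smooth solution satisfying \eqref{e:w} on $[0,T]$, with constants independent of the noise. For $T\ge s+\theta$, the constants on a neighbourhood of $[0,s]$ are also independent of $T$ and $g$.
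\end{proposition}

\begin{proof}
Let $\mathcal X$ be the Fr\'echet space of adapted $\mathcal E$-valued processes on $[0,T]$ that are uniformly continuous on each grid interval. For $w\in\mathcal X$, define $z[w]$ from the history $\eta$ by the first equation in \eqref{e:cons}. This recursion has finitely many steps. Since $\Gamma$ is continuous, it has two properties.
\begin{enumerate}
\item[(a)] If $w_t$ lies in a given compact set for $t<s$, then $z[w]_t$ lies, for $t<s$, in a compact set determined by that set, $s$ and $\eta$.
\item[(b)] On processes with values in a fixed compact set, $w\mapsto z[w]$ is continuous for uniform convergence.
\end{enumerate}
Solve \eqref{e:hjb}--\eqref{e:fp} with $z=z[w]$, and set $\mathcal Tw=(\log\rho,Dv)\in\mathcal X$. We need a fixed point of $\mathcal T$.

Put $s_j=j\theta/2$ and $\delta=\min(1,\theta/4)$. We define closed convex sets $\mathcal X=\mathcal C_0\supset\mathcal C_1\supset\cdots$, each containing $0$. Suppose the elements of $\mathcal C_j$ take values in a fixed compact set for $t<s_j$. For $j=0$ this condition is empty. Let
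\[
S_j=\min(s_j+3\theta/4,\,T).
\]
If $t\le S_j$, then $t-\theta<s_j$. So by (a), condition \eqref{e:K} holds with $S=S_j$ and one compact set $K_j$ for all $w\in\mathcal C_j$. Lemma \ref{l:smooth} provides constants $(C_{j+1,k})_k$ such that $\mathcal Tw$ satisfies \eqref{e:w} on $[0,s_{j+1}\wedge T]$ for all $w\in\mathcal C_j$. Here we use the interior estimate if $S_j<T$, and the estimate up to $T$ otherwise. Let $\mathcal C_{j+1}$ consist of the elements of $\mathcal C_j$ that satisfy these bounds.

We claim that $\mathcal T\mathcal C_j\subset\mathcal C_{j+1}$. This is clear for $j=0$. For $j\ge1$, induction gives $\mathcal T\mathcal C_j\subset\mathcal T\mathcal C_{j-1}\subset\mathcal C_j$, and the additional bounds hold by construction.

Take $n$ with $s_n\ge T$. Then $\mathcal T\mathcal C_n\subset\mathcal C_n$, and $\mathcal C_n$ is compact by the Arzel\`a--Ascoli theorem. The map $\mathcal T$ is continuous on $\mathcal C_n$. Indeed, if $w^l\to w$, then the coefficients converge by (b), and the corresponding solutions $(v^l,\rho^l)$ are relatively compact. Every limit solves \eqref{e:hjb}--\eqref{e:fp} for $z[w]$, and that solution is unique. The Schauder--Tychonoff theorem now gives a fixed point.

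No constant depends on the noise. If $s_j\le s<s_{j+1}$ and $T\ge s+\theta$, then $S_0,\dots,S_j<T$. So the constants on $[0,s_{j+1}]$ do not depend on $T$ or $g$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:main}.} If $\sigma^0=0$, Proposition \ref{p:steps} with $B=0$ gives a deterministic solution of the NCE system.

Otherwise, let $B^n$ be a random walk whose coordinates make independent symmetric steps $\pm\sqrt{T/n}$ at the times $jT/n$, $1\le j<n$. Let $(v^n,\rho^n,z^n)$ be the corresponding solution, and put
\[
\Lambda^n_t=\int_0^t\big(Q^n_s:D^2v^n_s-H^n_s(\cdot,Dv^n_s)\big)ds.
\]
The processes $\Lambda^n$ and $\rho^n$ lie in a fixed compact subset of $C([0,T];C^\infty)$. The values $v^n_t$ lie in a fixed compact subset of $C^\infty$. The process $v^n+\Lambda^n$ is a bounded martingale, so orthogonality of its increments gives
\[
\E\int_0^{T-\tau}|v^n_{t+\tau}-v^n_t|_0^2\,dt\le C\tau,\qquad0<\tau<T.
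\]
Hence $v^n$ is bounded in $L^2(\Omega;H^{1/4}((0,T)\times\Td))$, and its laws are tight in $L^2((0,T)\times\Td)$.

By the theorems of Donsker and Skorokhod, we may assume along a subsequence that, almost surely, $(B^n,\Lambda^n,\rho^n)\to(W^0,\Lambda,\rho)$ uniformly and $v^n\to\tilde v$ in $L^2$. Along a further subsequence, there is a set $\mathcal D\subset[0,T)$ of full measure such that $v^n_t\to\tilde v_t$ almost surely in $C^\infty$ for each $t\in\mathcal D$.

Let $\mathcal G^0_t$ be generated by $(W^0_s,\Lambda_s,\rho_s)$ for $s\le t$ and by $\tilde v_s$ for $s\in\mathcal D\cap[0,t]$. Test against bounded continuous functions of finitely many of these variables and pass to the limit. We find that the increments of $W^0$ after $t$ are independent of $\mathcal G^0_t$, and that
\[
\tilde v_t+\Lambda_t=\E[g(\cdot+Z_T)+\Lambda_T\,|\,\mathcal G^0_t],\qquad t\in\mathcal D.
\]
Let $\mathbb G$ be the usual augmentation of $(\mathcal G^0_t)$. Then $W^0$ is a $\mathbb G$-Brownian motion. Define
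\[
v_t=\E[g(\cdot+Z_T)+\Lambda_T\,|\,\mathcal G_t]-\Lambda_t,
\]
taking a c\`adl\`ag version of each Fourier coefficient. Conditional expectations of a fixed variable given $\mathcal G^0_t$ and given $\mathcal G_t$ agree except at countably many $t$. So $v_t=\tilde v_t$ almost surely for almost every $t$. By right continuity, $v$ inherits the bounds of $v^n$.

Define $z$ by \eqref{e:cons}. For almost every $t$, we have $w^n\to w$ almost surely at all the nonnegative times among $t,t-\theta,t-2\theta,\dots$. Hence $z^n_t\to z_t$. Dominated convergence now identifies $\Lambda_t$ as $\int_0^t(Q:D^2v-H(\cdot,Dv))ds$ and gives \eqref{e:fp} in integrated form. We have a smooth solution of the NCE system.

In both cases, enlarge the space by an independent pair $(x_0,W)$. By Lemma \ref{l:ver}, $J(u)\ge\E v_0(x_0)$ for every $u\in\mathcal U$, with equality for $u_t=\alpha_t(x_t)$. Given $\mathcal G_T$, the corresponding process $X=x-Z$ is a diffusion with smooth coefficients whose forward equation is \eqref{e:fp}. Its conditional density is therefore $\rho_t$, and that of $x_t$ is $\rho_t(\cdot-Z_t)=m_t$. So $z$ is a smooth equilibrium. The last assertion follows from Proposition \ref{p:steps} and property (a). \hfill$\Box$

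\section{$\epsilon$-Nash equilibrium analysis}

We return to Problem \textbf{(LD)}. For a profile $(\log m,\alpha)$ write $\mu=\int\alpha\,m\,dx$. The history of the finite game is $(\mu^i_t,m^i_t)=(\mu_t,m_t)$ for $t<0$, computed from $\eta_t$.
\begin{description}
\item[(H3)] $\sigma$ is constant, $b=\beta(t,\mu)$ and $L=L_0(u)+f(t,x,\mu,m(x))$. The function $\beta$ is Lipschitz in $\mu$, uniformly in $t\le T$. For every $R$, the function $f(t,x,\mu,m)$ and its first derivatives in $(x,\mu,m)$ are bounded by a polynomial in $m\ge0$, uniformly in $t\le T$, $x$ and $|\mu|\le R$.
\end{description}

\begin{definition}
The controls $\bar u^1,\dots,\bar u^N$ form an $\epsilon$-Nash equilibrium if $\mathcal J^i(\bar u^i,\bar u^{-i})\le\mathcal J^i(u^i,\bar u^{-i})+\epsilon$ for every $i$ and every $u^i\in\mathcal U_i$.
\end{definition}

Let $z$ be the equilibrium of Theorem \ref{t:main}, with its filtration $\mathbb G$. Let $\hat x^i$ solve \eqref{e:x} with the feedback $\alpha$ and the inputs $(x^i_0,W^i)$. Put $\bar u^i_t=\alpha_t(\hat x^i_t)$. These controls are bounded and belong to $\mathcal U_i$.

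\begin{theorem}\label{t:nash}
Under \textbf{(H1)}--\textbf{(H3)}, there are $C$ and $r$, independent of $N\ge2$ and $h$, such that $(\bar u^1,\dots,\bar u^N)$ is an $\epsilon$-Nash equilibrium of \textbf{(LD)} with
\[
\epsilon=C\big(h+h^{-r}N^{-1/2}\big).
\]
If $f$ does not depend on the density, one can take $\epsilon=CN^{-1/2}$.
\end{theorem}

\begin{proof}
The exponent $r$ may increase from line to line. It suffices to consider controls $u^i$ with $\mathcal J^i(u^i,\bar u^{-i})\le\mathcal J^i(\bar u^i,\bar u^{-i})$. Since $|\mu^i|\le C$ and $0\le m^i\le Ch^{-d}$, the function $f$ and its first derivatives are bounded by $Ch^{-r}$ along the paths. Coercivity of $L_0$ then gives $\E\int_0^T|u^i_t|dt\le Ch^{-r}$.

Given $\mathcal G_T$, the pairs $(\hat x^j_t,\bar u^j_t)$ are independent, with state density $m_t$ and control mean $\mu_t$. Hence
\[
\E|\mu^i_t-\mu_t|\le CN^{-1/2},\qquad \E|\mu^j_t-\mu_t|\le CN^{-1/2}+CN^{-1}\E|u^i_t|\quad(j\ne i).
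\]
Let $\check x^i$ solve \eqref{e:x} with control $u^i$ and inputs $(x^i_0,W^i)$. Since $\beta$ is Lipschitz,
\[
\E\sup_t|x^i_t-\check x^i_t|\le CN^{-1/2},\qquad\E\sup_t|x^j_t-\hat x^j_t|\le Ch^{-r}N^{-1/2}\quad(j\ne i).
\]
The variance identity in the Hilbert space $H^d(\Td)\subset C(\Td)$ gives
\[
\E\Big\|\frac1{N-1}\sum_{j\ne i}\varphi_h(\cdot-\hat x^j_t)-\varphi_h*m_t\Big\|_0\le Ch^{-r}N^{-1/2}.
\]
As $\|D\varphi_h\|_0\le Ch^{-d-1}$, it follows that $\E\|m^i_t-\varphi_h*m_t\|_0\le Ch^{-r}N^{-1/2}$. Also $\|\varphi_h*m_t-m_t\|_0\le Ch$.

In $\mathcal J^i$, first replace $(\mu^i,m^i)$ by $(\mu,\varphi_h*m)$. The error is at most $Ch^{-r}N^{-1/2}$. The arguments of $f$ are now bounded independently of $h$. Replacing $\varphi_h*m$ by $m$, and then $x^i$ by $\check x^i$, adds at most $C(h+N^{-1/2})$. Thus
\[
|\mathcal J^i(u^i,\bar u^{-i})-J(u^i)|\le C(h+h^{-r}N^{-1/2}).
\]
This applies to $\bar u^i$ as well, and $J(\bar u^i)\le J(u^i)$. If $f$ does not depend on the density, only the estimates for $\mu^i$ and $x^i$ are needed.
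\end{proof}

\section{Special cases}

\noindent\textbf{Case I: local couplings and congestion.} Take $b=0$, $\sigma=\sqrt{2\nu}\,I$, $\sigma^0=0$ and
\[
L=\tfrac12m(x)^\gamma|u|^2+f(x,m(x)).
\]
The NCE system becomes
\begin{equation}\label{e:local}
\left\{
\begin{aligned}
&-\partial_tv_t-\nu\Delta v_t+\frac{|Dv_t|^2}{2m_{t-\theta}^\gamma}=f(x,m_{t-\theta}),\\
&\partial_tm_t-\nu\Delta m_t-\dv\Big(m_t\frac{Dv_t}{m_{t-\theta}^\gamma}\Big)=0.
\end{aligned}
\right.
\end{equation}

\begin{corollary}
Let $d\ge1$, $\nu,\theta>0$, $\gamma\in\R$ and $f\in C^\infty(\Td\times(0,\infty))$. Prescribe $m$ on $[-\theta,0]$ as a path of positive probability densities that is continuous in $C^\infty(\Td)$. For every $T>0$ and smooth $g$, system \eqref{e:local} has a solution $v,m\in C^1([0,T];C^\infty(\Td))$ with $m>0$ and $v_T=g$. It also has such a solution on $[0,\infty)$, with no terminal condition.
\end{corollary}

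\begin{proof}
On compact subsets of $\mathcal E$, the density is bounded above and away from zero, so (H1)--(H2) hold with $q=2$. Proposition \ref{p:steps} with $B=0$ gives a solution. Its coefficients are continuous in time, so it is $C^1$ in time. The bounds for $(\log m,Dv)$ on each bounded time interval are uniform for large $T$. Subtract a constant so that $\int v_0\,dx=0$. A diagonal subsequence as $T\to\infty$ gives the last assertion.
\end{proof}

For comparison, when $\theta=0$ the weak solutions of \cite{AP} for this system require $0<\gamma<2$ and structural conditions on $f$, including a lower bound.

\medskip
\noindent\textbf{Case II: Euclidean space and the LQG borderline.} On $\R^d$, confinement must take the place of compactness. We determine how much is needed for the coupling of \cite{LW}. Consider
\begin{equation}\label{e:eu}
\begin{aligned}
dx_t&=\big[A_tx_t+u_t+\beta(t,\mu_{t-\theta})\big]dt+\sigma_tdW_t,\\
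J(u)&=\E\int_0^T\Big(\frac12|u_t|^2+V(x_t)\Big)dt+\frac12\E\langle Mx_T,x_T\rangle,
\end{aligned}
\end{equation}
with square-integrable controls adapted to $W$. The \emph{data} are $T,\theta>0$, a point $x_0$, bounded measurable deterministic matrices $A_t$ and $\sigma_t$, a symmetric matrix $M\ge0$, a continuous function $\beta$, and a bounded measurable history of $\mu$ on $[-\theta,0)$. The matrix $\sigma_t$ may be degenerate. An equilibrium is a bounded measurable $\mu:[0,T]\to\R^d$ for which the optimal control satisfies $\E u_t=\mu_t$ for almost every $t$.
\begin{description}
\item[(H4)] $V(x)=\Phi(|x|)$, where $\Phi\in C^2(\R)$ is even and convex and $\Phi(0)=0$. For $r\ge1$, the ratio $\Phi(r)/r^2$ is positive and nondecreasing, and $\Phi(2r)\le C\Phi(r)$.
\end{description}

\begin{theorem}\label{t:ko}
Under \textbf{(H4)}, the game \eqref{e:eu} has an equilibrium for all data if and only if
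\begin{equation}\label{e:ko}
\int_1^\infty\frac{dr}{\sqrt{\Phi(r)}}<\infty.
\end{equation}
If \eqref{e:ko} fails, then for every $\theta>0$ there is a counterexample with $T=2\theta$ and $\sigma=0$.
\end{theorem}

\begin{proof}
The doubling condition gives $p\ge2$ with $\Phi(r)\le Cr^p$ for $r\ge1$. For such $r$, convexity gives $\Phi'(r)\le\Phi(2r)/r\le C\Phi(r)^{1-1/p}$. With $p'=p/(p-1)\le2$, it follows that
\begin{equation}\label{e:V}
|DV(x+e)|^{p'}\le C(1+V(x))\qquad\text{for }|e|\le1.
\end{equation}

Given a bounded $\mu$, write $\beta_t=\beta(t,\mu_{t-\theta})$. The cost is strongly convex and lower semicontinuous in $u$. It is finite at $u=0$, where the state $x^0$ is Gaussian. So there is a unique optimal pair $(x,u)$. Perturb $u$ by bounded deterministic controls; \eqref{e:V} justifies differentiating the cost. We find that $\tilde\mu_t=\E u_t$ has an absolutely continuous version with
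\begin{equation}\label{e:mean}
\dot{\tilde\mu}_t=-A_t^\top\tilde\mu_t+\E DV(x_t),\qquad\tilde\mu_T=-M\E x_T.
\end{equation}

\emph{Sufficiency.} Fix $0<\delta<S\le T$. Constants may depend on the data and on $\sup_{[0,S]}|\beta_t|$, but not on later values of $\beta_t$. In particular, $\E V(x^0_t)\le C$ on $[0,S]$. Put
\[
I(s)=\E\int_0^s\Big(\frac12|u_t|^2+V(x_t)\Big)dt.
\]
Let $r\ge1$ and $\tau=r/\sqrt{\Phi(r)}$, and suppose $s+\tau\le S$. Since $\Phi(r)/r^2$ is nondecreasing,
\[
\tau^{-2}|y|^2\le\Phi(r)+V(y)\qquad\text{for all }y\in\R^d.
\]
Let $\chi$ equal $0$ before $s$, equal $1$ after $s+\tau$, and be linear in between. The control $u'=\chi u+\dot\chi(x-x^0)$ produces the state $x'=(1-\chi)x^0+\chi x$. This pair agrees with $(x,u)$ after $s+\tau$. On $[s,s+\tau]$,
\[
\frac12|u'|^2+V(x')\le|u|^2+3V(x)+3V(x^0)+4\Phi(r).
\]
Optimality gives $I(s+\tau)\le3(I(s+\tau)-I(s))+C\Phi(r)$, and so
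\[
I(s)\le\tfrac23I(s+\tau)+C\Phi(r).
\]
Choose $\zeta>1$ with $\frac23\zeta^p<1$, and let $r_k=r_0\zeta^k$ with $r_0\ge\zeta$. Because $r/\sqrt{\Phi(r)}$ is nonincreasing, the corresponding steps satisfy
\[
\sum_{k\ge0}\tau_k\le\frac1{\log\zeta}\int_{r_0/\zeta}^\infty\frac{dr}{\sqrt{\Phi(r)}}.
\]
By \eqref{e:ko}, this is at most $\delta$ for large $r_0$. Iteration gives
\[
I(S-\delta)\le C\sum_{k\ge0}(2/3)^k\Phi(r_k)\le C_\delta.
\]
By \eqref{e:V} and \eqref{e:mean}, $\tilde\mu$ is then bounded in $W^{1,p'}(0,S-\delta)$. If $S=T$, the inequality $I(T)\le J(0)$ gives a bound in $W^{1,p'}(0,T)$.

Now repeat the construction of Proposition \ref{p:steps} for the map $\mathcal T\mu=\tilde\mu$ on $C([0,T];\R^d)$, with bounds in $W^{1,p'}(0,s_{j+1}\wedge T)$ in place of \eqref{e:w}. Such bounds define closed convex sets and control the supremum norm. So we obtain a compact convex set that $\mathcal T$ maps into itself.

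For continuity, let $\mu^n\to\mu$ uniformly in this set. For a fixed control, the states differ by a deterministic function that does not depend on the control and tends uniformly to zero. By \eqref{e:V}, $|J^n(u)-J(u)|\le o(1)(1+J(u))$, uniformly over controls of finite cost. The minimizers of $J^n$ are thus a minimizing sequence for $J$, and they converge in $L^2$ by strong convexity. Compactness makes the convergence of their means uniform. Schauder's theorem gives an equilibrium.

\emph{Necessity.} Suppose the integral diverges. Take $T=2\theta$, let $A$, $\sigma$, $M$, $x_0$ and the history vanish, and put
\[
\beta(t,\mu)=(t-\theta)^+F(|\mu|)\,e_1,
\]
where $F\ge0$ is continuous and nondecreasing. By uniqueness and symmetry, the optimal pair is deterministic and lies on the first axis. An equilibrium would therefore solve the scalar problem
\[
\dot x=u+\beta_t,\qquad\dot u=\Phi'(x),\qquad x_0=0,\quad u_T=0.
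\]
Let $(x^c,u^c)$ solve these differential equations with $\beta=0$ and initial value $(0,c)$. Then $(u^c)^2=c^2+2\Phi(x^c)$. Since the integral diverges, this solution does not blow up. Hence
\[
R_k=\max\{|x^c_t|:|c|\le k,\ t\le T\}<\infty.
\]
As $\Phi'(r)\to\infty$, for each integer $k\ge1$ there is $F_k>0$ with
\[
\int_0^T\Phi'\Big(-R_k+\tfrac12F_k\big((t-\theta)^+\big)^2\Big)dt>k.
\]
Choose $F$ so that $F(k-1)\ge F_k$ for all $k\ge1$.

Suppose an equilibrium exists. Put $c=u_0$ and choose $k$ with $k-1\le|c|\le k$. On $[0,\theta]$ we have $u=u^c$, so $|u|\ge|c|$ there. Thus $\beta_t\ge(t-\theta)^+F_k$ on $[0,T]$. Because $\Phi'$ is nondecreasing, comparison gives $u\ge u^c$, and then
\[
x_t\ge-R_k+\tfrac12F_k\big((t-\theta)^+\big)^2.
\]
So $u_T=c+\int_0^T\Phi'(x_t)dt>c+k\ge0$, a contradiction.
\end{proof}

For example, if $\Phi(r)=r^2(\log r)^\gamma$ for large $r$, with $\gamma\ge0$, the game is solvable for all data exactly when $\gamma>2$.

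\begin{remark}\label{r:lq}
In the LQG case a linear coupling already prevents existence, whatever the noise. In the model of \cite{LW}, take dimension one, let the control coefficient and the running weights of the current state and control equal $1$, and let $T=2\theta$. Keep the coupling coefficient $\widehat B$ and arbitrary $\sigma,\sigma^0$. Set the other coefficients and the histories to zero, and let the initial state be $x_0\ne0$. The assumptions of \cite{LW} hold. Taking expectations in the consistency system gives
\[
\ddot\mu_t=\mu_t+\widehat B\mu_{t-\theta},\qquad\dot\mu_0=x_0,\quad\mu_{2\theta}=0,
\]
with $\mu_t=0$ for $t<0$. With $c=\mu_0$,
\[
\mu_{2\theta}=c\cosh2\theta+x_0\sinh2\theta+\widehat B\int_0^\theta\sinh(\theta-r)\,(c\cosh r+x_0\sinh r)\,dr.
\]
For $\widehat B=-2\cosh(2\theta)/(\theta\sinh\theta)$, the coefficient of $c$ vanishes. What remains is $x_0\cosh(2\theta)(\tanh2\theta-\omega)$, where $\omega$ is a weighted average of $\tanh r$ over $[0,\theta]$. This is not zero, so the consistency system has no solution. A delay alone therefore does not give existence. In Theorems \ref{t:main} and \ref{t:ko} it works together with a bound on the agent's response that is independent of later incentives.
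\end{remark}

\end{document}
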